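# Optimal-Size Approximation by 1-Lipschitz Networks via Multirate Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many parameters a network with 1-Lipschitz layers needs to approximate the 1-Lipschitz functions in dimension $d\ge5$. All Lipschitz constants are Euclidean. We prove that every 1-Lipschitz $f:[0,1]^d\to\mathbb R$ is uniformly within $\varepsilon$ of a residual ReLU network with $O(\varepsilon^{-d}\log^4(1/\varepsilon))$ neurons. Each neuron has two weights and a bias, and each layer is exactly 1-Lipschitz. Any spectrally constrained network needs $\Omega(\varepsilon^{-d}/\log(1/\varepsilon))$ parameters in the worst case. The layerwise certificate therefore costs only logarithmic factors over the classical rate $\varepsilon^{-d}$. The construction reduces $f$ to a finite data set with an additive Lipschitz margin, and then contracts the distances in that set on a separate clock for each length scale. It also gives the optimal exponent for vector-valued strict contractions in every dimension $d\ge2$.

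## 1 Introduction

Neural networks are usually made 1-Lipschitz one layer at a time. If no layer expands Euclidean distances then neither does the network, and the weights themselves certify this. Anil et al. (2019) asked whether networks certified in this way can approximate every 1-Lipschitz function. Goujon (2026) and Murari et al. (2026) recently proved that they can. We ask how large such networks must be.

The exact value of the constant matters in three applications. *(i)*: A Wasserstein critic is optimized over the 1-Lipschitz functions (Arjovsky et al., 2017), so any loss of slope biases the estimated distance. *(ii)*: A certified robustness radius is a margin divided by the certified constant (Tsuzuku et al., 2018). *(iii)*: Convergence proofs for plug-and-play reconstruction require a Lipschitz bound on the learned map (Ryu et al., 2019).

Normalizing the layers of a standard approximant does not work, since it divides the output by the product of the layer norms. An error of $\varepsilon$ allows that product to be only $1+O(\varepsilon)$, while the network must still resolve detail at scale $\varepsilon$. We build the approximant instead from the layers

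$$
\Phi(z)=z-2a\,\mathrm{ReLU}(\langle a,z\rangle+b),\qquad \|a\|=1, \tag{1}
$$

where $a$ has at most two nonzero entries. Such a layer folds space along a hyperplane and is 1-Lipschitz. Our contributions are the following.

**Theory:** For $d\ge5$, the worst-case size needed for error $\varepsilon$ is $\varepsilon^{-d}$ up to logarithmic factors, and folds attain it (Theorem 1). We know of no earlier size bound under the spectral constraint that reaches the exponent $d$.

**Algorithm 1:** An explicit schedule of folds exactly interpolates any data that are 1-Lipschitz with an additive margin (Theorem 2).

**Instantiations, as corollaries:** We obtain size bounds for Wasserstein critics, certified classifiers and vector-valued strict contractions.

**Scope of claims.** Constants depend on the dimension. For $d\le4$ we only place the exponent between $d$ and $(d+5)/2$. We do not determine the exponent for vector-valued maps with Lipschitz constant exactly one. Skip connections carry no parameters and are not counted. We do not claim the upper bound for plain feedforward networks in which every identity connection is charged.

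## 2 Background

### 2.1 Layerwise 1-Lipschitz networks

Spectral normalization (Miyato et al., 2018) bounds the operator norm of every weight matrix by one. Anil et al. (2019) paired norm constraints with the MaxMin activation, which sorts two coordinates. They proved density under $\infty$-norm constraints, and Tanielian et al. (2021) gave size bounds in that setting. Neumayer et al. (2023) compared activations under general $p$-norm constraints.

The residual layers of Meunier et al. (2022) are 1-Lipschitz in the Euclidean norm, and (1) is their one-neuron case. Murari et al. (2025) proved density for these layers with either an unconstrained first layer or block-norm constraints between layers. Under the spectral constraint on all layers, density is due to Goujon (2026) for ReLU networks and to Murari et al. (2026) for ReLU, MaxMin and residual networks. Depth requirements are studied in arXiv:2612.49038. Our proof uses none of these density theorems.

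### 2.2 Rates without the constraint

The 1-Lipschitz functions on $[0,1]^d$ that vanish at the origin have metric entropy of order $\varepsilon^{-d}$ (Kolmogorov and Tikhomirov, 1959). Unconstrained ReLU networks with skip connections approximate them with $O(\varepsilon^{-d}\log(1/\varepsilon))$ weights (Yarotsky, 2017). By storing many bits in each weight they even reach $O(\varepsilon^{-d/2})$ (Yarotsky, 2018). That faster rate requires extreme sensitivity to the weights, which 1-Lipschitz layers exclude. The natural target under the constraint is therefore $\varepsilon^{-d}$.

## 3 Optimal-Size Approximation via Multirate Folding

### 3.1 Setup and main result

A *fold network* with $L$ neurons pads its input with zeros, applies $L$ layers of the form (1), selects $m$ coordinates and adds a constant vector.

The lower bound holds for a larger class. A *certified network* pads its input with zeros, applies layers

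$$
z\mapsto Az+c+B\,\mathrm{ReLU}(Hz+b),\qquad \|A\|,\|B\|,\|H\|\le2, \tag{2}
$$

each of which is 1-Lipschitz, and selects $m$ coordinates. Its *size* is the total number of nonzero entries of $A-I$, $B$, $H$, $b$ and $c$ over all layers. This class contains spectrally normalized ReLU and MaxMin networks and the residual networks of Meunier et al. (2022). A fold network has size at most $5L+m$.

Let $N_d(\varepsilon)$ be the least $W$ such that every 1-Lipschitz $f:[0,1]^d\to\mathbb R$ is uniformly within $\varepsilon$ of a certified network of size at most $W$.

**Theorem 1 (Optimal size).** *For every $d\ge5$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$
\frac{c\,\varepsilon^{-d}}{\log(1/\varepsilon)}\;\le\;N_d(\varepsilon)\;\le\;C\,\varepsilon^{-d}\log^4(1/\varepsilon).
$$

*Fold networks attain the upper bound. For $d\le4$ the lower bound is unchanged, and the upper bound holds with $\varepsilon^{-(d+5)/2}$ in place of $\varepsilon^{-d}$.*

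The upper bound passes through finite data of the following kind.

**Assumption 1 (Additive margin).** The set $P\subset[0,1]^d$ is finite, $0<\varepsilon\le1/2$, $0\le\delta<1$, and $y:P\to\mathbb R^m$ satisfies

$$
\|y_p-y_q\|\le(1-\delta)\|p-q\|-\varepsilon\qquad\text{for all distinct }p,q\in P.
$$

**Proposition 1 (Reduction to data with a margin).** *Let $f:[0,1]^d\to\mathbb R$ be 1-Lipschitz and let $0<\varepsilon\le1/2$. There are data $(P,y)$ satisfying Assumption 1 with $m=1$ and $\delta=0$ such that every 1-Lipschitz $g$ with $g|_P=y$ has $\|g-f\|_\infty\le15\varepsilon$.*

A full grid would not do, because the margins would add up along any segment on which $f$ has slope one. The proof selects $P$ so that no such chains occur.

**Theorem 2 (Interpolation by folds).** *Under Assumption 1 there is a fold network $g$ with $g|_P=y$ and at most*

$$
C\,\varepsilon^{-d}\log^4(1/\varepsilon)\,\max_{1\le u\le1/\varepsilon}\;u^{2-d}\min\{u,1/\delta\}^{(d+m)/2} \tag{3}
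$$

*neurons, where $C=C(d,m)$ and $1/0=\infty$.*

Appendix A contains the proofs of the upper bounds, and Appendix B that of the lower bound. Theorem 2 is proved by (i) arranging the pairs of data points in a tree, (ii) computing a faint indicator of each point, (iii) spending these indicators to run Algorithm 1, which returns stronger ones, and (iv) repeating this $O(\log(1/\varepsilon))$ times.

### 3.2 The schedule and its cost

The main coordinates of the hidden state follow, up to a small rescaling, the path $p\mapsto(\sqrt{1-t}\,p,\sqrt t\,y_p)$ of the leapfrog lemma (Alexander, 1985; Bezdek and Connelly, 2002). Along this path the squared distance between $p$ and $q$ decreases at the rate

$$
S(p,q)=\|p-q\|^2-\|y_p-y_q\|^2 .
$$

We advance $t$ by an isometry that moves the released distance into a few auxiliary coordinates, called an *account*. The amount held there is a *debt*, which folds must later remove.

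There is one account for each node in a tree of pairs of dyadic cubes. The tree is the near/far decomposition of the fast multipole method (Greengard and Rokhlin, 1987). Its levels are updated at different rates, as in multiple time stepping (Tuckerman et al., 1992). Here the fine levels are the slow ones, because nearby points release little distance.

> **Algorithm 1.** One epoch, advancing $t$ by $\Delta$.
>
> **Require:** a tree with levels $0,\dots,\ell$ and no debt; an integer $R$; steps $\Delta_k=4^{k-\ell}\Delta/R$.
>
> For $i=1,\dots,4^\ell R$:
> 1. Advance $t$ by $\Delta_0$ and add $\Delta_0$ to the debt of the root.
> 2. For each $k\le\ell$ such that $4^k$ divides $i$, in increasing order, *flush* every node of level $k$:
>    - an internal node adds its debt to that of each child and resets its own;
>    - a leaf made of two separated cubes cancels its debt by folds;
>    - a leaf made of a single point turns its debt into an indicator of that point.

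To see the cost, take $m=1$ and $\delta=0$ and ignore logarithms. There are $r^{-d}$ nodes with cubes of side $r$, and each is flushed $(r/\varepsilon)^2$ times. The margin allows a flush to use a polytope with only $(r/\varepsilon)^{(d+1)/2}$ vertices in place of the data points. The product of these factors is $\varepsilon^{-d}(r/\varepsilon)^{(5-d)/2}$, which is at most of order $\varepsilon^{-d}$ when $d\ge5$.

### 3.3 Instantiations

The following statements are proved in Appendix A.6.

**(I) Wasserstein critics.** Let $d\ge5$, and let $\pi,\pi'$ be probability measures on $[0,1]^d$. The supremum of $\int g\,d(\pi-\pi')$ over fold networks with at most $L\ge2$ neurons lies between $W_1(\pi,\pi')-C(\log^4L/L)^{1/d}$ and $W_1(\pi,\pi')$.

**(II) Certified classifiers.** Let $d\ge m+4$, and let the classes $E_1,\dots,E_m\subset[0,1]^d$ be at mutual distance at least $2r_*$. For $\varepsilon\le\min\{r_*,1/2\}$, a fold network with $O(\varepsilon^{-d}\log^4(1/\varepsilon))$ neurons has certified radius

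$$
\big(g_i(x)-\max_{j\ne i}g_j(x)\big)/\sqrt2\;\ge\;r_*-2\varepsilon\qquad\text{for all }x\in E_i .
$$

**(III) Vector-valued strict contractions.** Fix $d\ge2$, $m\ge1$ and $\Lambda\in(0,1)$. Both bounds of Theorem 1 hold with exponent $d$ for the $\Lambda$-Lipschitz maps $[0,1]^d\to\mathbb R^m$. The constants depend on $d$, $m$ and $\Lambda$.

## A Proof of Theorem 1 and related results

### A.1 Notation and standing conventions

The constants $c,C$, and those hidden in $O(\cdot)$, depend only on $d$ and $m$. We put $n=|P|$ and $D=d+m+2$. The indicator of $p\in P$ is $\mathbf 1_p$, and $x:P\to\mathbb R^d$ is the inclusion map.

A *wire* is a function $P\to\mathbb R$, representing one hidden coordinate evaluated on the data. For groups of wires $U,V:P\to\mathbb R^k$ we write

$$
(U\otimes V)(p,q)=\langle U(p),V(q)\rangle,\qquad U\odot V=U\otimes V+V\otimes U .
$$

The *kernel* of $U$ is $G=U\otimes U$. Kernels add when groups are concatenated, and they determine distances through

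$$
\|U(p)-U(q)\|^2=G(p,p)+G(q,q)-2G(p,q). \tag{4}
$$

We start from the wires $x$ and an unlimited supply of zero wires. Wires that are no longer needed are left untouched. Two kinds of *move* are allowed.

- A **rigid move** replaces a group of at most $k_0=2D(4^d+2)$ wires by another such group that induces the same pairwise distances on $P$. By (4), equality of the two kernels is sufficient.
- A **sort** replaces two wires $(u,v)$ by $(\max\{u,v\},\min\{u,v\})$.

**Lemma 1 (From moves to folds).** *If $T$ moves produce the wires $y$, then a fold network with $O(T)$ neurons agrees with $y$ on $P$.*

*Proof.* It is enough to reproduce the state up to a constant vector. Such an offset is absorbed by the bias of the next fold, and finally by the output constant.

A sort is the fold with $a=(-1,1)/\sqrt2$ and $b=0$. For a rigid move, pad both groups with zeros to $k_0$ wires. Two finite configurations in $\mathbb R^{k_0}$ with equal pairwise distances differ by an affine isometry. By Givens elimination, its linear part is a product of $O(k_0^2)$ reflections $I-2aa^\top$ in which $a$ has at most two nonzero entries. For large $b$, the fold (1) acts on the finitely many data points as this reflection followed by a translation. ∎

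### A.2 Warm-up: merging wires with disjoint supports

Let $u,v\ge0$ have disjoint supports. Sorting them gives $(u+v,0)$, so

$$
\text{the sort adds exactly } u\odot v \text{ to the kernel.} \tag{5}
$$

As a first use of this, indicators can be converted into arbitrary small wires.

**Lemma 2 (Wires from indicators).** *Suppose that $\sum_i g_i(p)^2\le\mu/2$ for every $p\in P$. From the wires $\sqrt\mu\,\mathbf 1_p$, $p\in P$, one can produce all the wires $g_i$ in $O(\sum_i|\operatorname{supp}g_i|)$ moves.*

*Proof.* For each $p$, split the nonzero wires $\sqrt2\,|g_i(p)|\,\mathbf 1_p$ off $\sqrt\mu\,\mathbf 1_p$ by successive plane rotations. The hypothesis ensures that enough mass remains. For each nonzero $g_i$, merge the pieces with $g_i(p)>0$ by sorts to obtain $\sqrt2\,g_i^+$. Merge the other pieces to obtain $\sqrt2\,g_i^-$. A rotation by $45^\circ$ then produces $g_i^+-g_i^-=g_i$. ∎

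### A.3 A cancellation lemma for separated sets

Fix $\beta>0$. For $U,V:P\to\mathbb R^D$ and $\theta\in[0,1]$, the *account* $[U,V;\theta]$ is the group of $2D$ wires $\sqrt\beta\,\big(U-\theta V,\ \sqrt{1-\theta^2}\,V\big)$. Its kernel is

$$
\beta\,\big(U\otimes U+V\otimes V-\theta\,U\odot V\big). \tag{6}
$$

At $\theta=0$ it consists of the wires $\sqrt\beta\,U$ and $\sqrt\beta\,V$.

We will cancel the last term of (6) using (5). This requires a short nonnegative factorization of $U\otimes V$. As in the theory of slack matrices (Yannakakis, 1991), the factorization comes from a polytope. The next lemma is due to Dudley (1974) and Bronshteyn and Ivanov (1975). We include its proof.

**Lemma 3 (Polytope approximation).** *Let $\mathcal K$ be a compact convex subset of the unit ball of $\mathbb R^k$, and let $0<\gamma\le1/2$. There are $O_k(\gamma^{-(k-1)/2})$ points, each within distance $\gamma$ of $\mathcal K$, whose convex hull contains $\mathcal K$.*

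*Proof.* Put $h^2=4\gamma/\sqrt k$. Take an $h$-net of the sphere of radius $2$ with $O_k(h^{-(k-1)})$ points, and let $Z$ be its nearest-point projection onto $\mathcal K$.

Given a unit vector $e$, let $v$ maximize $\langle e,\cdot\rangle$ on $\mathcal K$. Choose $s\ge1$ such that $w=v+se$ lies on the sphere. Let $w'$ be a net point within $h$ of $w$, with projection $v'\in Z$. Since $\langle w'-v',v-v'\rangle\le0$,

$$
s\langle e,v-v'\rangle=\langle w-v,v-v'\rangle\le\langle w-w',v-v'\rangle-\|v-v'\|^2\le h^2/4 .
$$

Comparing support functions, $\mathcal K$ lies within $h^2/4=\gamma/\sqrt k$ of $\operatorname{conv}Z$. The set $Z+\{\pm\gamma/\sqrt k\}^k$ therefore has the required properties. ∎

**Lemma 4 (Cancellation).** *Let $X,Y\subset P$ be disjoint and nonempty. Let $U$ and $V$ vanish outside $X$ and $Y$ respectively, with $\|U\|\le1$ and $\|V\|\le1/2$ pointwise. Suppose that the first coordinate of $V$ is constant on $Y$ and that*

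$$
\langle U(p),V(q)\rangle\ge\gamma>0\qquad\text{for all }p\in X,\ q\in Y .
$$

*Then there is a family of helper wires with the following properties.*

1. *Each helper is bounded by $\sqrt\beta$, and $O(\log(1/\gamma))$ helpers are nonzero at any one point.*
2. *For every $\theta\in[0,1]$, one can turn $[U,V;\theta]$ into $[U,V;0]$ in $O(\gamma^{-(d+m)/2})$ moves, after which the helpers are as they were.*

*Proof.* The hypotheses force $\gamma\le1/2$. Apply Lemma 3 to $\operatorname{conv}V(Y)$ inside the hyperplane on which the first coordinate is constant. That hyperplane has dimension $d+m+1$, so we obtain points $\nu_1,\dots,\nu_M\in\mathbb R^D$ with $M=O(\gamma^{-(d+m)/2})$. Each is within $\gamma$ of $\operatorname{conv}V(Y)$. Hence $\|\nu_j\|\le1$, and the wires $\alpha_j=\langle U,\nu_j\rangle$ are nonnegative and supported in $X$.

By Carathéodory's theorem, $V=\sum_j\varphi_j\nu_j$ for wires $\varphi_j\ge0$ supported in $Y$. At each point of $Y$ they sum to one, and at most $D$ of them are nonzero.

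Split $\{1,\dots,M\}$ recursively into halves, which gives a binary tree of height $O(\log(1/\gamma))$. For each index set $I$ in the tree, put $V_I=\sum_{j\in I}\varphi_j\nu_j$. The helpers are:

- $\sqrt\beta\,V_I$ for every $I$ other than the root;
- $\sqrt\beta\,\varphi_j$ for every $j$;
- two copies of $\sqrt\beta\,U$ for each depth of the tree, and one spare copy.

At a given point, at most $D$ of the $V_I$ of each depth are nonzero. This proves the first property.

For the second, we describe recursively how to turn $[U,V_I;\theta]$ into $[U,V_I;0]$. At the root $V_I=V$.

*Internal sets.* Let $I$ have children $I'$ and $I''$. The two copies of $\sqrt\beta\,U$ at their depth, together with $\sqrt\beta\,V_{I'}$ and $\sqrt\beta\,V_{I''}$, form the accounts $[U,V_{I'};0]$ and $[U,V_{I''};0]$. Since $V_I=V_{I'}+V_{I''}$, changing the three parameters from $(\theta,0,0)$ to $(0,\theta,\theta)$ preserves the total kernel (6). This change is therefore one rigid move. Now recurse on $I'$ and then on $I''$. Both copies of $\sqrt\beta\,U$ are then free for reuse.

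*Singletons.* If $I=\{j\}$, then $U\odot V_I=\alpha_j\odot\varphi_j$. A rigid move replaces the spare copy of $\sqrt\beta\,U$ and the wire $\sqrt\beta\,\varphi_j$ by

$$
\sqrt{\beta\theta}\,\alpha_j,\qquad\sqrt{\beta\theta}\,\varphi_j,\qquad\sqrt\beta\,(\mathrm{Id}-\theta\nu_j\nu_j^\top)^{1/2}U,\qquad\sqrt{\beta(1-\theta)}\,\varphi_j ,
$$

which have the same total kernel. Sort the first two. By (5) this adds $\beta\theta\,\alpha_j\odot\varphi_j$, which cancels the last term in the kernel of $[U,V_I;\theta]$. One more rigid move therefore produces $[U,V_I;0]$, $\sqrt\beta\,U$ and $\sqrt\beta\,\varphi_j$.

Each of the $2M-1$ index sets costs at most three moves. ∎

### A.4 Proof of Theorem 2

**Step 0: rescaling.** Put $t_0=\varepsilon/(2\sqrt d)$. We have $(1-t_0)^{-1/2}\le1+t_0$ and $\|y_p-y_q\|\le\sqrt d$. Dividing $y$ by $\sqrt{1-t_0}$ therefore preserves Assumption 1 with margin $\varepsilon/2$. Rename the new data $y$ and the new margin $\varepsilon$. Now $t_0=\varepsilon/\sqrt d$, and we must produce the wires $\sqrt{1-t_0}\,y$.

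With $S$ as in Sec. 3.2, define

$$
\lambda=\varepsilon^2/4,\qquad K(p,q)=\big(S(p,q)-2\lambda\big)/4 .
$$

For $p\ne q$ and $s=\|p-q\|$, Assumption 1 gives $s\ge\varepsilon$ and $S(p,q)\ge(\delta s+\varepsilon)s$. Hence

$$
K(p,p)=-\lambda/2,\qquad K(p,q)\ge(\delta s^2+\varepsilon s)/8\quad(p\ne q). \tag{7}
$$

**Step 1: the tree of pairs.** At level $k$, partition $[0,1]^d$ into dyadic cubes of side $r_k=2^{-k}$, with nested partitions. Let $\ell$ be the least integer with $2\sqrt d\,r_\ell<\varepsilon$. Then $r_\ell\ge\varepsilon/(4\sqrt d)$ and $\ell=O(\log(1/\varepsilon))$. A cube of level $\ell$ contains at most one point of $P$, so $n\le2^{\ell d}$.

A node of level $k$ is an ordered pair $v=(X,Y)$ of level-$k$ cubes that both meet $P$. It is *near* if the closures of $X$ and $Y$ intersect, and *far* otherwise. The root is the unit cube paired with itself. The children of a near node of level $k<\ell$ are all pairs of subcubes, one of $X$ and one of $Y$, that meet $P$. No other node has children.

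The tree has the following properties.

- Each cube occurs in $O(1)$ nodes. Thus level $k$ has $O(2^{kd})$ nodes, and each point lies in $O(\ell)$ nodes.
- At level $k$, the set $X\cup Y$ has diameter at most $4\sqrt d\,r_k$.
- The cubes of a far node of level $k$ are at distance at least $r_k$.
- For a near node of level $\ell$, the set $X\cup Y$ has diameter less than $\varepsilon$. So $X=Y$, and this cube contains one point $p$. We call the node the *diagonal leaf* of $p$. Every point has exactly one.

Let $K_v$ equal $K$ on $X\times Y$ and zero elsewhere. For an internal node, $K_v$ is the sum of the corresponding matrices of its children.

Each $K_v$ has rank at most $D$. To see this, fix $o\in P\cap X$, write $r=r_k$, and put

$$
\xi_p=(p-o)/r,\qquad\zeta_p=(y_p-y_o)/r,\qquad J_p=\|\xi_p\|^2-\|\zeta_p\|^2 .
$$

Expanding the squares gives

$$
K(p,q)=\frac{r^2}{4}\Big\langle\big(J_p,\,1,\,-2\xi_p,\,2\zeta_p\big),\ \big(1,\,J_q-2\lambda/r^2,\,\xi_q,\,\zeta_q\big)\Big\rangle .
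$$

On $X\cup Y$ we have $\|\zeta_p\|\le\|\xi_p\|\le4\sqrt d$, and $2\lambda/r^2\le8d$. Both vectors are therefore bounded. After normalizing them,

$$
K_v=C_0\,r_k^2\;U_v\otimes V_v,\qquad\|U_v\|\le1,\quad\|V_v\|\le1/2, \tag{8}
$$

with a single constant $C_0$. Here $U_v$ is supported in $X$, $V_v$ is supported in $Y$, and the first coordinate of $V_v$ is constant on $P\cap Y$.

By (7), a far node of level $k$ satisfies the hypotheses of Lemma 4 with $\gamma_k=(\delta+\varepsilon/r_k)/(8C_0)$. Since $\varepsilon>2^{-\ell}$,

$$
1/\gamma_k\le8C_0\min\{2^{\ell-k},1/\delta\}. \tag{9}
$$

**Step 2: seeding.** Say that the construction is in *state* $(t,\mu)$ if it holds the wires

$$
\sqrt{1-t}\;x,\qquad\sqrt{t-t_0}\;y,\qquad\sqrt\mu\,\mathbf 1_p\quad(p\in P).
$$

The first two groups are the *main wires*.

Put $\kappa=\sqrt{t_0/n}$. Split $n$ copies of $\kappa x$ off the input, one at a time, leaving $\sqrt{1-t_0}\,x$. Assign one copy to each $p\in P$ and translate it to $\kappa(x-p)$. Sorting each of its coordinates against a zero wire separates the positive and negative parts. A rigid move on these $2d$ wires then produces the wire

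$$
\kappa\,(\varepsilon-\|x-p\|_1)/\sqrt{2d}.
$$

One more sort against zero takes its positive part. This equals $\kappa\varepsilon\,\mathbf 1_p/\sqrt{2d}$, because $\|q-p\|_1\ge\varepsilon$ for $q\ne p$. Thus $O(n)$ moves reach the state $(t_0,\mu_0)$ with

$$
\mu_0=\frac{t_0\varepsilon^2}{2dn}\ge c\,\varepsilon^{d+3}. \tag{10}
$$

**Step 3: one epoch.** We show how to pass from state $(t,\mu)$ to state $(t+\Delta,\lambda\Delta)$, where $\Delta=\min\{2\mu/\lambda,\,1-t\}$.

*Opening the accounts.* We need the account $[U_v,V_v;0]$ for every node, and the helpers of Lemma 4 for every far node. Each point lies in $O(\ell)$ nodes, and $\log(1/\gamma_k)=O(\ell)$ by (9). So at most $C_1\ell^2$ of these wires are nonzero at any point, and each is bounded by $\sqrt\beta$. Choose $\beta=\mu/(2C_1\ell^2)$. Lemma 2 then produces all of them from the indicators in $O(n\ell^2)$ moves.

A node $v$ of level $k$ has *debt* $\tau$ if its account has parameter $\theta=\tau C_0r_k^2/\beta$. By (6) and (8), its kernel is then

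$$
\beta\,(U_v\otimes U_v+V_v\otimes V_v)-\tau\,(K_v+K_v^\top). \tag{11}
$$

Run Algorithm 1 with $R=\lceil16C_0C_1\ell^2\rceil$.

*No account overflows.* The root receives $\Delta_0$ and is flushed in every iteration. A node of level $k\ge1$ receives $\Delta_{k-1}$ four times between flushes. Its debt therefore never exceeds $\Delta_k$, and equals $\Delta_k$ at each flush. Using $\Delta\le8\mu/\varepsilon^2$ and $4^{-\ell}\le\varepsilon^2$,

$$
\Delta_kC_0r_k^2=\frac{C_0\,4^{-\ell}\Delta}{R}\le\frac{8C_0\mu}{R}\le\beta .
$$

Thus $\theta\le1$ throughout.

*Advancing $t$.* At the root $K_v=K$. By (4), the last term of (11) contributes

$$
-2\tau\big(K(p,p)+K(q,q)-2K(p,q)\big)=\tau S(p,q)
$$

to the squared distance between $p$ and $q$. Advancing $t$ by $\Delta_0$ lowers the contribution of the main wires by $\Delta_0S(p,q)$. Raising the root's debt by $\Delta_0$ restores exactly this amount. Line 1 of the algorithm is therefore one rigid move.

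*Flushing an internal node.* The matrix $K_v$ is the sum of those of its at most $4^d$ children. Passing the debt to all of them preserves the total kernel (11), so it is one rigid move.

*Flushing a far node.* Lemma 4 removes the debt in $O(\gamma_k^{-(d+m)/2})$ moves and restores the helpers for the next flush.

*Flushing a diagonal leaf.* By (7), the last term of (11) is $+\tau\lambda\,\mathbf 1_p\otimes\mathbf 1_p$. Keep a new wire $\sqrt{\mu'}\,\mathbf 1_p$, with $\mu'=0$ at the start of the epoch. Setting the debt to zero and increasing $\mu'$ by $\tau\lambda$ preserves the total kernel, so it is one rigid move.

Over the epoch, $t$ advances by $4^\ell R\Delta_0=\Delta$. Each diagonal leaf is flushed $R$ times with debt $\Delta/R$, so it ends with $\mu'=\lambda\Delta$. We abandon the accounts and helpers, and the state is $(t+\Delta,\lambda\Delta)$.

**Step 4: counting.** Repeat Step 3 until $t=1$. The main wires then contain $\sqrt{1-t_0}\,y$, as required.

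Every epoch except the last doubles $\mu$, and an epoch that starts with $\mu\ge\lambda/2$ is the last. By (10) there are $O(\ell)$ epochs.

In one epoch, a node of level $k$ is flushed $4^{\ell-k}R$ times. By (9), the epoch uses at most

$$
Cn\ell^2+C\ell^2\sum_{k=0}^{\ell}2^{kd}\,4^{\ell-k}\min\{2^{\ell-k},1/\delta\}^{(d+m)/2}
$$

moves. With $u=2^{\ell-k}$, the summand is $2^{\ell d}\,u^{2-d}\min\{u,1/\delta\}^{(d+m)/2}$. Here $n\le2^{\ell d}\le C\varepsilon^{-d}$ and $1\le u\le C/\varepsilon$. Enlarging the range of $u$ by a constant factor changes the maximum in (3) by at most a constant factor. Summing over the $\ell+1$ levels and the $O(\ell)$ epochs bounds the number of moves by (3). Lemma 1 completes the proof. ∎

### A.5 Proof of Proposition 1 and Theorem 1

We use the theorem of Chvátal and Lovász (1974): *every finite loopless digraph has a set of vertices that spans no arc and from which every vertex can be reached in at most two steps.* For completeness, here is the induction. Remove a vertex $v$ and its out-neighbours, and take such a set for the remaining digraph. Add $v$ to the set unless one of its members has an arc to $v$.

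*Proof of Proposition 1.* Define

$$
\rho(p,q)=\|p-q\|+f(p)-f(q)\ge0 .
$$

This function satisfies the triangle inequality, and $\rho(p,q)+\rho(q,p)=2\|p-q\|$.

Let $\mathcal N$ be a finite $\varepsilon$-net of the cube. Draw an arc $p\to q$ between distinct points of $\mathcal N$ when $\rho(p,q)<4\varepsilon$. Applying the Chvátal–Lovász theorem to this digraph and to its reverse gives sets $Q_-,Q_+\subset\mathcal N$ with two properties.

- (a) If distinct $p,q$ both lie in $Q_-$, or both lie in $Q_+$, then $\rho(p,q)\ge4\varepsilon$.
- (b) For each $z\in\mathcal N$ there are $p\in Q_-$ and $q\in Q_+$ with $\rho(p,z)<8\varepsilon$ and $\rho(z,q)<8\varepsilon$.

Call an ordered pair $(p,q)$ of distinct points of $Q=Q_-\cup Q_+$ *tight* if $\rho(p,q)<2\varepsilon$. By (a), a tight pair has one point in $Q_-\setminus Q_+$ and the other in $Q_+\setminus Q_-$. If $(p,q)$ and $(q,p')$ are both tight, then $p$ and $p'$ lie in the same set and $\rho(p,p')<4\varepsilon$. By (a), this forces $p=p'$.

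It follows that the pairs that are tight in both orders are disjoint. The two points of such a pair are less than $2\varepsilon$ apart. Delete one point from each of these pairs, and let $P$ be what remains of $Q$. Within $P$, no point is both the first entry of a tight pair and the second entry of a tight pair.

Set $y_p=f(p)+\varepsilon$ if $p$ is the first entry of a tight pair in $P$, and $y_p=f(p)$ otherwise. For distinct $p,q\in P$,

$$
\|p-q\|+y_p-y_q\;\ge\;\begin{cases}\rho(p,q)+\varepsilon\ge\varepsilon,&\text{if }(p,q)\text{ is tight},\\ \rho(p,q)-\varepsilon\ge\varepsilon,&\text{otherwise.}\end{cases}
$$

Using this in both orders gives Assumption 1 with $\delta=0$.

Now let $g$ be 1-Lipschitz with $g|_P=y$. Then $|g-f|\le\varepsilon$ on $P$, and so $|g-f|\le5\varepsilon$ on $Q$. For $z\in\mathcal N$, with $p$ and $q$ as in (b),

$$
g(z)\le g(p)+\|z-p\|\le f(z)+\rho(p,z)+5\varepsilon,
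$$

$$
g(z)\ge g(q)-\|z-q\|\ge f(z)-\rho(z,q)-5\varepsilon .
$$

Thus $|g-f|\le13\varepsilon$ on $\mathcal N$, and $|g-f|\le15\varepsilon$ on the cube. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $\varepsilon/15$, and interpolate the resulting data by Theorem 2. A fold network is 1-Lipschitz on all of $\mathbb R^d$, so its error is at most $\varepsilon$. For $m=1$ and $\delta=0$, the maximum in (3) is that of $u^{(5-d)/2}$. It equals one if $d\ge5$, and it is $O(\varepsilon^{-(5-d)/2})$ if $d\le4$. The lower bound is Proposition 2 below. ∎

### A.6 Corollaries

**(I).** By Kantorovich–Rubinstein duality, $W_1(\pi,\pi')$ is the supremum of $\int f\,d(\pi-\pi')$ over 1-Lipschitz $f$. Fold networks belong to this class. Replacing $f$ by an $\varepsilon$-approximant changes the integral by at most $2\varepsilon$, and Theorem 1 allows $\varepsilon=C(\log^4L/L)^{1/d}$.

**(II).** Take a maximal $\varepsilon$-separated subset of each $E_i$ and give its points the value $\sqrt2\,(r_*-\varepsilon/2)\,e_i$. Values agree within a class and differ by $2r_*-\varepsilon$ across classes, so Assumption 1 holds with $\delta=0$. The maximum in (3) is one because $d\ge m+4$. For the interpolant $g$ and $j\ne i$, the function $(g_i-g_j)/\sqrt2$ is 1-Lipschitz and equals $r_*-\varepsilon/2$ on the chosen points of $E_i$. It is therefore at least $r_*-3\varepsilon/2$ on all of $E_i$.

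**(III).** Put $\delta=(1-\Lambda)/2$ and restrict the target to a maximal $(\varepsilon/2)$-separated subset of the cube. Assumption 1 holds with this $\delta$ and margin $\delta\varepsilon/2$. For $d\ge2$ the maximum in (3) is at most $\delta^{-(d+m)/2}$. Both the target and the interpolant are 1-Lipschitz, so they differ by at most $\varepsilon$ on the cube. The lower bound follows from Proposition 2, applied to one output coordinate. ∎

## B The lower bound

The argument is a standard entropy count for classes that depend stably on their parameters; compare Petrova and Wojtaszczyk (2022). We give the details because neither the biases nor the architecture are fixed in advance.

**Proposition 2 (Size lower bound).** *Fix $d\ge1$ and $\Lambda\in(0,1]$, and let $\varepsilon$ be sufficiently small. Suppose that every $\Lambda$-Lipschitz $f:[0,1]^d\to\mathbb R$ is uniformly within $\varepsilon$ of a certified network of size at most $W$. Then $W\ge c(d,\Lambda)\,\varepsilon^{-d}/\log(1/\varepsilon)$.*

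*Proof.* The claimed bound tends to infinity, so we may assume $W\ge d+1$.

*Normal form.* Let $g$ have size at most $W$. Delete the layers of size zero and the hidden units whose column of $B$ vanishes. Also delete every coordinate that is not an input, the output, or an index of a counted entry. At most $W$ layers, $W$ hidden units and $3W$ coordinates remain.

Measure each hidden state relative to the state produced by the input $0$. Each layer (2) then takes the form

$$
z\mapsto Az+B\big(\mathrm{ReLU}(Hz+b')-\mathrm{ReLU}(b')\big).
$$

This map is 1-Lipschitz and fixes the origin. So it maps the ball of radius $\sqrt d$ into itself, and that ball contains the padded cube. On the ball $\|Hz\|\le2\sqrt d$, so clipping the entries of $b'$ to $[-2\sqrt d,2\sqrt d]$ changes nothing there.

Thus $g-g(0)$ is determined on the cube by a discrete pattern and at most $2W$ real numbers bounded by $C$. The pattern lists the positions of the nonzero entries and the output coordinate. There are at most $W^{CW}$ patterns.

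*Covering.* Suppose that two networks share a pattern and that their real parameters differ by at most $\eta$. Corresponding layers then differ by at most $CW\eta$ on the ball. All layers are 1-Lipschitz on the ball, so these errors add without amplification, to at most $CW^2\eta$. Taking $\eta=\varepsilon/(CW^2)$ divides the functions $g-g(0)$ into at most $(W/\varepsilon)^{CW}$ classes, each of diameter at most $\varepsilon$.

*Packing.* Place $k\ge c(d,\Lambda)\,\varepsilon^{-d}$ disjoint balls of radius $6\varepsilon/\Lambda$ in the cube, with centres $x_i$. Summing subsets of the tents $(6\varepsilon-\Lambda\|x-x_i\|)_+$ gives $2^k$ functions. They are $\Lambda$-Lipschitz, vanish at the origin, and are $6\varepsilon$ apart in the uniform norm.

If $g$ is within $\varepsilon$ of one of them, then $g-g(0)$ is within $2\varepsilon$ of it. The normalized approximants of distinct targets are therefore at least $2\varepsilon$ apart and lie in distinct classes. This gives $CW\log(W/\varepsilon)\ge k\log2$. Either $W\ge\varepsilon^{-d}$, or $\log(W/\varepsilon)\le(d+1)\log(1/\varepsilon)$. The claim follows in both cases. ∎
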